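# The Price of the Junction Tree Bias in Sampling Decomposable Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dynamic programming sampler of Kangas, Niinimäki, and Koivisto (UAI 2015) weights each decomposable graph by its number of rooted junction trees, and relies on importance sampling to undo this bias. We ask how large the bias is, and whether it can be cancelled by reweighting cliques and separators. For the uniform prior on $n$-node decomposable graphs with cliques of size at most $w\ge2$, we find a sharp threshold at $w^*=(1-\log_32)n+2\log_3n$. Above it, a simple reweighting removes the bias asymptotically. Below it, every reweighting requires exponentially many samples. Without reweighting, $\Theta(n^2)$ samples are necessary and sufficient when the cliques are unrestricted, and $(1.29\ldots+o(1))^n$ when $w\to\infty$ and $w=o(n)$. The proofs rest on an asymptotic enumeration of junction trees. It shows that, although almost all decomposable graphs are split, almost all junction trees belong to graphs that are not.

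## 1 INTRODUCTION

A graph is *decomposable*, or *chordal*, if its cliques can be arranged in a *junction tree*. Several algorithms for Bayesian learning of graphical models operate on these trees in place of the graphs (Green and Thomas 2013, Kangas et al. 2015, Olsson et al. 2018). A graph on $n$ nodes can have anywhere from one to $n^{n-2}$ junction trees, so the change of representation introduces a bias.

Kangas et al. (2015) sample exactly from any *RPT-decomposable* distribution, in which clique and separator weights are multiplied by the number of rooted junction trees. They note that the uniform prior is not of this form, and reach it by importance sampling from the *RPT-uniform* prior. They also suggest that accuracy guarantees should be attainable, because the sampled graphs tend to have few junction trees. Their algorithm leaves about $2^{n+1}$ weights at the user's disposal. Can these be tuned to cancel the bias?

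The uniform prior itself has been studied at its two extremes. Almost every decomposable graph is *split*, that is, its nodes divide into a complete set and an independent set (Bender et al. 1985). For a fixed bound on the clique size, Castellví et al. (2024) count the graphs asymptotically. The junction trees of a given graph were counted by Thomas and Green (2009), and Green and Thomas (2013) compare uniform graphs with uniform junction trees numerically for seven nodes. We know of no asymptotic comparison.

In this paper, we determine when the bias can be cancelled. Let $w\ge2$ bound the clique size and put
$$w^*=(1-\log_32)\,n+2\log_3n\approx0.369\,n .$$
The table shows how many samples importance sampling needs to estimate an arbitrary graph feature under the uniform prior.

| Clique size bound | From the RPT-uniform prior | From the best RPT-decomposable prior |
|---|---|---|
| $w\ge n/2$ | $\Theta(n^2)$ | $O(1)$ |
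| $w\le n/2$ and $w-w^*\to\infty$ | $\Theta(n^22^{n-2w})$ | $O(1)$ |
| $w-w^*\to-\infty$ | $e^{\Omega(n)}$ | $e^{\Omega(n)}$ |
| in particular, $w\to\infty$ and $w=o(n)$ | $(1.29\ldots+o(1))^n$ | $e^{\Theta(n)}$ |

We first count junction trees, along with the graphs needed for comparison (Sect. 3). When $w$ is linear in $n$, the two priors pass through infinitely many phases, and in each phase the bias adds exactly one maximum clique (Sect. 4). This leads to the sample sizes for the RPT-uniform prior (Sect. 5) and to our main result, the threshold for arbitrary weights (Sect. 6). We end with limitations and open questions (Sect. 7).

## 2 PRELIMINARIES

For the standard facts on decomposable graphs used below, see Lauritzen (1996). Limits are taken as $n\to\infty$ with $2\le w=w(n)\le n$, and *whp* means with probability tending to 1.

### 2.1 JUNCTION TREES AND PRIORS

Our graphs have the node set $V=\{1,\dots,n\}$. A *clique* is a maximal complete set, an *$s$-clique* is a clique of size $s$, and the *clique number* is the largest size of a clique. A *junction tree* is a tree on the cliques in which the cliques containing any given node form a subtree. The intersections of adjacent cliques are the *separators*, and their multiset depends only on the graph. We write $\tau(G)$ and $\kappa(G)$ for the numbers of junction trees and cliques of $G$.

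Fix a junction tree and a complete set $S$ that occurs $r\ge0$ times as a separator. The $t$ cliques containing $S$ form a subtree. Deleting the $r$ edges with separator $S$ leaves *pieces* of sizes $f_0,\dots,f_r$. Thomas and Green (2009) show that
$$\tau(G)=\prod_S t^{\,r-1}f_0f_1\cdots f_r . \tag{1}$$
Here $r$, $t$, and the $f_i$ depend on $S$, and the factor is 1 if $r=0$.

**Definition 1** (RPT-decomposable prior; Kangas et al. 2015)**.** A distribution on decomposable graphs is *RPT-decomposable* if it is proportional to $\varphi\tau\kappa$, where
$$\varphi(G)=\prod_C\varphi_{\rm c}(C)\Big/\prod_S\varphi_{\rm s}(S)$$
for some set functions $\varphi_{\rm c}$ and $\varphi_{\rm s}$, the products running over the cliques and the multiset of separators.

By taking absolute values, we may assume that $\varphi_{\rm c}\ge0$ and $\varphi_{\rm s}>0$. Throughout, $\pi$ is the *uniform prior* on the decomposable graphs with clique number at most $w$, and $q\propto\pi\tau\kappa$ is the *RPT-uniform prior*. Thus
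$$\frac{\pi(G)}{q(G)}=\frac{\mathrm E_\pi[\tau\kappa]}{\tau(G)\kappa(G)} . \tag{2}$$

### 2.2 SAMPLE SIZE

Let $G_1,\dots,G_T$ be independent draws from a distribution $p$, with weights $\rho_i=\pi(G_i)/p(G_i)$. For a feature $\psi$ with values in $\{0,1\}$, the self-normalized estimate of $\mathrm E_\pi\psi$ is $\sum_i\rho_i\psi(G_i)/\sum_i\rho_i$, where $0/0=0$. Fix $\varepsilon\in(0,1/2)$.

**Definition 2** (sample size)**.** The *sample size* $T(p)$ is the least $T$ such that, for every $\psi$, the estimate has mean absolute error at most $\varepsilon$.

The following is a simple form of a principle of Chatterjee and Diaconis (2018).

**Lemma 1.** *Let $L=L(n)\ge1$ and draw $G$ from $\pi$. If whp $\pi(G)\le Lp(G)$, then $T(p)=O(L)$. If whp $\pi(G)>Lp(G)$, then $T(p)=\Omega(L)$.*

*Proof.* Let $\mathcal E=\{G:\pi(G)>Lp(G)\}$ and $I(\psi)=\sum_i\rho_i\psi(G_i)/T$. The contribution to $I(\psi)$ from outside $\mathcal E$ has variance at most $L/T$. Hence $\mathrm E|I(\psi)-\mathrm E_\pi\psi|\le\sqrt{L/T}+2\pi(\mathcal E)$. The estimate differs from $I(\psi)$ by at most $|I(1)-1|$, which proves the first claim.

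For the second, let $\psi$ indicate $\mathcal E$. Since $p(\mathcal E)\le1/L$, the estimate is zero with probability at least $1-T/L$, while $\mathrm E_\pi\psi\to1$. □

### 2.3 CORES AND FRINGES

**Definition 3** (core)**.** Let $G$ have clique number $s$. A node $v$ is a *fringe node* if its neighborhood $N_v$ has at most $s-2$ nodes and lies within an $s$-clique. Deleting all fringe nodes leaves the *core* $H$.

Let $\mathcal N_H$ consist of the subsets of $s$-cliques with at most $s-2$ nodes, and let $\mu_H(N)$ be the number of cliques of $H$ containing $N$. Adding or deleting fringe nodes changes neither the $s$-cliques nor the status of other nodes. The graphs with core $H$ therefore correspond to arbitrary choices of $N_v\in\mathcal N_H$ for the remaining nodes $v$. Under $\pi$, given $H$, these choices are independent and uniform.

**Lemma 2.** *Let $G$ be uniform among the graphs with core $H$. Put $\Lambda=n2^s/|\mathcal N_H|$, and define $X$ by $\tau(G)=e^X\tau(H)\prod_v\mu_H(N_v)$, where $v$ runs over the fringe nodes. Then $X\ge0$ and*
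$$\mathrm EX\le\kappa(H)\Lambda^2(3/4)^s+(\kappa(H)-1)\bigl(1+2\ln(1+\Lambda)\bigr).$$

*Proof.* A junction tree of $H$ extends to one of $G$ by attaching each $N_v\cup\{v\}$ as a leaf to any clique of $H$ containing $N_v$. Hence $X\ge0$. Fix one such extension, and let $\nu_v$ count the fringe nodes $u\ne v$ with $N_v\subseteq N_u$.

Consider a complete set $S$ of $H$, with parameters $r,t,f_i$ in $H$, and suppose that $N_v=S$ for $z$ fringe nodes. In $G$ the pieces grow to sizes $f_i'$ and $z$ singleton pieces appear, making $t'$ cliques in all. The factor of $S$ in (1) becomes $(t')^{r+z-1}\prod_if_i'$. For each of the $z$ nodes, $t'-1=\mu_H(N_v)+\nu_v$.

If $r=0$, the factor is $(t')^{z-1}(t'-z)\le(t'-1)^z$ by Bernoulli's inequality. If $r\ge1$, we use $(t')^z\le e(t'-1)^z$, which holds because $z\le t'-1$. Thus
$$X\le\sum_v\nu_v+\sum_{S:\,r\ge1}\Bigl(1+(r-1)\ln\frac{t'}t+\sum_{i=0}^r\ln\frac{f_i'}{f_i}\Bigr).$$
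There are at most $\kappa(H)3^s$ pairs $N\subseteq N'$ in $\mathcal N_H$, which bounds the mean of the first sum. Each clique receives at most $\Lambda$ leaves in expectation, so every ratio in the second sum has mean at most $1+\Lambda$. Apply Jensen's inequality and $\sum_Sr=\kappa(H)-1$. □

Recall that an *$(s-1)$-tree* is built from a complete graph on $s$ nodes by repeatedly adding a node whose neighborhood is a complete set of size $s-1$.

**Definition 4** (tame)**.** A graph is *tame of type $(s,k)$* if its core is an $(s-1)$-tree with $k$ cliques. A junction tree of such a graph is *tame* if every clique $N_v\cup\{v\}$ is a leaf adjacent to a clique of the core.

A graph with clique number $s$ has $\kappa\le n-s+1$, with equality if it is tame.

## 3 COUNTING JUNCTION TREES

Let $J_s$ and $D_s$ be the numbers of junction trees and of decomposable graphs on $V$ with clique number $s$. Write $m=n-s$ and $l=m-k+1$. For $1\le k\le m+1$, define
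$$j(s,k)=\frac{n!}{(s-1)!\,k!\,l!}\,(sk)^{k-2}\,(k2^s)^l,$$
$$d(s,k)=\frac{n!}{(s-1)!\,k!\,l!}\,\bigl((s-1)k+1\bigr)^{k-2}\bigl((k+1)2^{s-1}\bigr)^l .$$
Both are zero for larger $k$. This section proves the following estimates.

**Theorem 3.** *If $s\to\infty$, then $J_s=e^{o(n)}\sum_kj(s,k)$ and $D_s=e^{o(n)}\sum_kd(s,k)$. If $s=\Omega(n)$, the factors $e^{o(n)}$ are $1+o(1)$, and almost all of these junction trees and graphs are tame.*

### 3.1 CODES

**Definition 5** (code)**.** A *code* of order $s$ consists of

1. a set $B_0$ of $s$ nodes;
2. a tree on $\{0\}\cup(V\setminus B_0)$, rooted at $0$, with parent map $\mathrm{pa}$;
3. for each $v\ne0$, a set $N_v\subseteq B_{\mathrm{pa}(v)}$ of size at most $s-1$, where $B_v=N_v\cup\{v\}$.

The code is *strict* if $\mathrm{pa}(v)\in N_v$ whenever $\mathrm{pa}(v)\ne0$.

Making each *bag* $B_v$ complete gives a decomposable graph with clique number $s$. A vertex $v$ is *full* if $|B_v|=s$, and a *defect* if its parent is not full. We write $k$ for the number of full vertices, including the root, and $b$ for the number of defects.

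Every junction tree with clique number $s$ has a code. Root the tree at an $s$-clique. Replace each other clique $C$, with separator $S$ towards the root, by a path of bags that adds the nodes of $C\setminus S$ one at a time. The junction tree is recovered by merging $B_v$ with its parent whenever $N_v=B_{\mathrm{pa}(v)}$.

Every decomposable graph with clique number $s$ also has a strict code. In the code just built, move each $v$ below the deepest member of $N_v\setminus B_0$, or below $0$ if there is none.

We use the weighted Cayley formula (Moon 1970), which for trees with root $0$ and $m$ other vertices states that
$$\sum_{\text{trees}}\ \prod_{v\ne0}\lambda_{\mathrm{pa}(v)}=\lambda_0\Bigl(\lambda_0+\sum_{v\ne0}\lambda_v\Bigr)^{m-1}. \tag{3}$$
Taking every $\lambda_v=2^s$ gives the crude bound
$$D_s\le J_s\le(2n)^n\,2^{s(n-s)} . \tag{4}$$

### 3.2 TAME TREES AND GRAPHS

A code without defects is precisely a tame junction tree rooted at one of its $k$ core cliques. For given $k$, the number of these codes is
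$$\binom ns\binom m{k-1}k^{k-2}s^{k-1}\bigl(k(2^s-s-1)\bigr)^l .$$
The number of $(s-1)$-trees on $s+k-1$ given nodes is $\binom{s+k-1}{k}((s-1)k+1)^{k-2}$ (Beineke and Pippert 1969). Each has $(k+1)2^{s-1}$ complete sets, of which $sk+1$ have more than $s-2$ nodes.

Hence the numbers of tame junction trees and tame graphs of type $(s,k)$ are $j(s,k)$ and $d(s,k)$, each multiplied by a factor between $(1-s2^{1-s})^n$ and 1.

### 3.3 BOUNDING THE DEFECTS

Junction trees and graphs that are not tame have codes with defects. Theorem 3 therefore follows from the next lemma with $\theta=1$. Other values of $\theta$ are needed in Sect. 4.3.

**Lemma 4.** *Let $s$ exceed a sufficiently large absolute constant, let $1/2\le\theta\le2$, and put $\xi=n2^{-s/200}$. Then*
$$\sum_{\text{codes}}\theta^k(10/9)^b\le6e^\xi\sum_kk\,\theta^kj(s,k).$$
*If only codes with defects are summed, $e^\xi$ can be replaced by $e^\xi-1$. Both claims hold for strict codes with $d$ in place of $j$.*

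*Proof.* Assume $m\ge1$. Let $\sigma=1$ when counting strict codes, and $\sigma=0$ otherwise. Put $\delta=2^{1-s/100}$ and $\lambda_0=2^\sigma$. Classify and weight the other vertices as follows.

| Class | Size of $B_v$ | $\lambda_v$ | $\gamma_v$ |
|---|---|---|---|
| full | $s$ | $1$ | $s-\sigma$ |
| large | above $0.99s$, below $s$ | $5/9$ | $2^{s/10}$ |
| small | at most $0.99s$ | $\delta$ | $2^{s-\sigma}$ |

Given the parent's bag, at most $\lambda_{\mathrm{pa}(v)}\gamma_v$ choices of $N_v$ put $v$ in a prescribed class. If the parent is not full, the bound improves by a factor $9/10$. We check the three classes.

- For a small child it suffices to count all choices. There are at most $2^s$ below the root and $2^{|B|-\sigma}$ below any other bag $B$.
- A full child has $s$ choices below the root, $s-\sigma$ below another full vertex, at most one below a large vertex, and none below a small vertex.
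- A large child omits at most $s/100+1$ nodes of the parent's bag. This allows at most $2^{s/10-1}$ choices, since the binary entropy of $1/100$ is below $0.09$. Below a small vertex it has at most one choice.

By (3), the sum in the lemma is at most $\theta\binom nsZ$, where
$$Z=\sum_{\text{classes}}\theta^{k-1}\Bigl(\prod_{v\ne0}\gamma_v\Bigr)\lambda_0\Bigl(\lambda_0+\sum_{v\ne0}\lambda_v\Bigr)^{m-1}.$$
Let $Z_0$ be the same expression with $\lambda_v=0$ for large and small vertices. The codes with defects contribute at most $\theta\binom ns(Z-Z_0)$.

We pass from $Z$ to $Z_0$ one vertex $v$ at a time, as in Lindeberg's replacement method. Fix the classes of the other vertices, let $W\ge1$ be the sum of their current $\lambda$-values including $\lambda_0$, and put $t=(1+1/W)^{m-1}$. Up to a common factor, the sum over the class of $v$ after the replacement is
$$Y=\theta(s-\sigma)t+2^{s/10}+2^{s-\sigma}\ge\max\{t,2^{s-1}\}.$$
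Since $\ln(1+1/W)\ge2/(3W)$, we have $(1+\lambda/W)^{m-1}\le t^{3\lambda/2}$. So the sum before the replacement exceeds $Y$ by at most
$$2^{s/10}t^{5/6}+2^s(t^{3\delta/2}-1).$$
Here $t^{5/6}\le2^{-(s-1)/6}Y$. Convexity of $x\mapsto t^x$ gives $t^{3\delta/2}-1\le\frac32\delta s\,t^{1/s}$, and $t^{1/s}\le Y^{1/s}\le2^{2-s}Y$. The excess is thus at most $7s\delta Y$, and $Z\le e^{7s\delta n}Z_0$.

Finally,
$$\theta\binom nsZ_0=\sum_k\theta^k\binom ns\binom m{k-1}(s-\sigma)^{k-1}\bigl(2^{s/10}+2^{s-\sigma}\bigr)^l\,2^\sigma(k+\sigma)^{m-1}.$$
Dropping the summand $2^{s/10}$ loses a factor of at most $\exp(n2^{1-0.9s})$. The coefficient of $\theta^k$ then equals $k\,j(s,k)$ if $\sigma=0$. If $\sigma=1$, it equals
$$2k\,\frac{s-1}s\Bigl(\frac{(s-1)(k+1)}{(s-1)k+1}\Bigr)^{k-2}d(s,k)\le6k\,d(s,k).$$
The claims follow from $7s\delta+2^{1-0.9s}\le2^{-s/200}$ and $(e^x-1)e^y\le e^{x+y}-1$ for $y\ge0$. □

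## 4 TYPICAL GRAPHS

We next compare the graphs that the two priors favor. Let $\bar w=\min\{w,\lfloor n/2\rfloor\}$, and define $\alpha_k$ by
$$(1-\alpha_k)\ln\frac{k+2}{k+1}=\alpha_k\ln2 .$$
The sequence $\alpha_0=1/2$, $\alpha_1=1-\log_32$, $\alpha_2=0.293\ldots$ decreases to zero.

**Theorem 5.**

*(a) Let $w\to\infty$ and $w/n\to\alpha<1/2$. Then $\mathrm E_\pi\tau=2^{n-2w+o(n)}$. If $\alpha_k<\alpha<\alpha_{k-1}$, then whp a graph from $\pi$ is tame of type $(w,k)$ and a graph from $q$ is tame of type $(w,k+1)$.*

*(b) Let $w-w^*\to\infty$. Then $\mathrm E_\pi\tau=\Theta(n^22^{n-2\bar w})$ and $\mathrm E_\pi[\tau\kappa]\sim(n-\bar w)\mathrm E_\pi\tau$. Whp a graph from $\pi$ is tame of type $(s,1)$ with $s\sim\bar w$, and has a unique junction tree.*

*(c) Let $w=n$. Then $\mathrm E_\pi\tau\sim n^2/8$. Whp a graph from $q$, or the graph of a uniform junction tree, is not split and has at least $2^{n/4-o(n)}$ junction trees.*

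In each case we will see that a uniform junction tree whp has $\kappa\sim n-\bar w\ge n/2$. Since always $\kappa\le n$, whatever holds whp for its graph also holds whp under $q$.

### 4.1 BOUNDS BELOW $n/2$

Suppose $s\to\infty$ and $s\le n/2$. Let $\Phi(x)=m\ln x-xs\ln2$. Using $\binom m{k-1}\le(1+1/s)^ms^{k-1}$, we obtain
$$\begin{aligned}\ln j(s,k)&=\ln\tbinom ns+s(m+1)\ln2+\Phi(k)+O(n/s+k\ln s),\\ \ln d(s,k)&=\ln\tbinom ns+s(m+1)\ln2+\Phi(k+1)-(n-2s)\ln2+O(n/s+k\ln s).\end{aligned}\tag{5}$$
The error terms are $o(n+ks)$. The function $\Phi$ peaks at $k_0=m/(s\ln2)$, and
$$\Phi(yk_0)-\Phi(k_0)=-m(y-1-\ln y). \tag{6}$$
So only the terms with $k=O(n/s)$ matter. As $\Phi(2)\ge\Phi(1)$, Theorem 3 gives $J_s=2^{n-2s+o(n)}D_s$. It also gives $D_s\ge2^{s(n-s)}(n/s)^ne^{-O(n)}$.

*Proof of Theorem 5(a).* For $s\le w/2$, the last bound and (4) give $J_s/D_w\le w^ne^{O(n)}2^{-wn/8}$. For $w/2<s<w$, it follows from (5) that both $D_{s+1}/D_s$ and $J_{s+1}/J_s$ are $2^{n-2s+o(n)}$. Hence clique numbers below $w$ account for an exponentially small fraction of the graphs and of the junction trees. This proves the formula for the mean.

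If $\alpha_k<\alpha<\alpha_{k-1}$, then $\Phi(k+1)$ exceeds $\Phi(x)$ by $\Omega(n)$ for every other positive integer $x$. By (5), the sums in Theorem 3 are dominated by $d(w,k)$ and $j(w,k+1)$. □

The same proof shows that, for every $\alpha\in(0,1/2)$, a graph from $\pi$ is whp tame of type $(w,k)$ with $k$ at most a constant $K$.

### 4.2 BOUNDS ABOVE THE THRESHOLD

Write $A_s=\binom ns2^{s(n-s)}=d(s,1)=j(s,1)$. Since $3^{w^*}=n^2(3/2)^n$, direct calculation gives
$$\frac{d(s,2)}{A_s}=\frac{sm}{3n^2}\,3^{w^*-s},\qquad\frac{j(s,3)}{j(s,2)}=\frac{2s(m-1)}{9n^2}\,3^{w^*-s}, \tag{7}$$
$$j(s,2)=\binom{s+1}2A_{s+1}=\frac{sm}4\,2^{n-2s}A_s .$$

*Proof of Theorem 5(b, c).* By (4), we may ignore $s<n/3$. For $s\ge n/3$ and $k\ge2$, the ratios $d(s,k+1)/d(s,k)$ and $j(s,k+2)/j(s,k+1)$ are at most
$$n^{O(1)}(4/3)^m2^{-s}\le n^{O(1)}(8/9)^{n/3}.$$
Thus $D_s\sim A_s+d(s,2)$ and $J_s\sim A_s+j(s,2)+j(s,3)$.

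We have $A_{s+1}/A_s=2^{n-2s-1}m/(s+1)$. So, within $s\le w$, the terms $A_s$ decay faster than geometrically as $s$ moves away from $\bar w$. As $\bar w-w^*\to\infty$, the terms $d(s,2)$ and $j(s,3)$ are negligible in total by (7). Therefore
$$\sum_{s\le w}D_s\sim\sum_{s\le w}A_s,\qquad\sum_{s\le w}J_s\sim\sum_{s\le w}\Bigl(A_s+\binom{s+1}2A_{s+1}\Bigr), \tag{8}$$
and both sums are concentrated on $s\sim\bar w$. This gives all the stated means, and the type of a graph from $\pi$. For that type, Lemma 2 gives $\mathrm E\ln\tau=o(1)$, so whp $\tau=1$.

Now let $w=n$. By (8), a uniform junction tree is whp tame with two core cliques, $S\cup\{x\}$ and $S\cup\{y\}$. Each of its $n/2+o(n)$ fringe nodes independently picks one of these cliques and a nearly uniform subset of it. Whp $n/4+o(n)$ of the subsets lie in $S$, and each contributes a factor 2 in Lemma 2. Also, whp some fringe node is adjacent to $x$ and another to $y$. These four nodes induce two disjoint edges, which no split graph has as an induced subgraph. □

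### 4.3 SUBLINEAR BOUNDS

If $w$ grows slowly, Theorem 3 does not show that a typical graph is tame. We show that it is close enough.

Call a full vertex *linked* if it has a full parent. It then *drops* the single node of $B_{\mathrm{pa}(v)}\setminus N_v$. Let $F$ be a finite rooted tree. A full vertex $v\ne0$ has *shape* $F$ if

- its subtree consists of a copy of $F$ formed by full vertices, together with non-full leaves; and
- the other vertices of the copy drop distinct nodes of $N_v$.

Let $P_F$ be the probability that a Galton–Watson tree with Poisson(1) offspring is isomorphic to $F$. These probabilities sum to 1 and are familiar as the limit law of subtrees of random trees (Aldous 1991).

**Lemma 6.** *Let $w\to\infty$ and $w=o(n)$. Whp a graph from $\pi$ has a strict code of order $s=w$ with $k\sim k_0$, with $b=o(k_0)$, and with $(P_F+o(1))k$ vertices of shape $F$ for each fixed $F$. Moreover, whp its core $H$ has at most $s+k-1+2b$ nodes and satisfies $|\mathcal N_H|\sim k2^{s-1}$ and $\ln\tau(H)=o(n)$.*

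*Proof.* By Sect. 4.1, whp the clique number is $s=w$. We have $k_0\to\infty$ and $\xi=o(k_0)$. Hence Lemma 4, Sect. 3.2, and (5–6) give
$$\sum_{\text{strict codes}}\theta^k(10/9)^b\le\theta^{k_0}e^{o(k_0)}D_s .$$
Taking $\theta=1/2,1,2$ shows that, for fixed $\eta>0$, only $o(D_s)$ strict codes have $|k-k_0|>\eta k_0$ or $b>\eta k_0$. We may thus assume $k\sim k_0$ and $b=o(k_0)$.

*Shapes.* There are only $e^{o(k_0)}D_s$ strict codes. It therefore suffices to show that a deviation of $\eta k$ in the count of shape $F$ has probability $e^{-\Omega(k)}$ in a uniform strict code with such $k$ and $b$.

Condition on $B_0$, the bag sizes, the set of linked vertices, and the parents of all other vertices. Order the full bags cyclically, with a linked vertex taking the place of the node it drops. Below a non-root parent, specify the dropped node by its nonzero offset from the parent's own node. Each linked vertex now picks one of $(s-1)k+1$ pairs of a parent and a dropped position. These choices are independent and uniform, conditioned on producing a tree. By (3), applied after contracting the fixed edges, that condition has probability at least $1/k$.

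Remove the condition, and for the moment determine shapes using only the edges chosen by linked vertices. In an exploration of bounded size, the numbers of children are asymptotically independent Poisson(1) variables, and two positions coincide with probability $O(1/s)$. So the expected count of shape $F$ is $(P_F+o(1))k$. One choice changes the count by at most $2|F|$. By the bounded differences inequality (McDiarmid 1989), a deviation of $\eta k$ from the mean has probability at most $2\exp(-\eta^2k/(2|F|^2))$. Restoring the condition costs a factor $k$. The at most $b$ non-full parents spoil the shape of at most $|F|b=o(k)$ vertices.

*The core.* A non-full leaf with a full parent is a fringe node. So $H$ has $s+z$ nodes with $k-1\le z\le k-1+2b$. For a full $v\ne0$, let
$$\mathcal M_v=\{N\in\mathcal N_H:v\in N\subseteq B_v\}.$$
These families are disjoint and have $2^{s-1}-s$ members each. Every other member of $\mathcal N_H$ lies in $B_0$ or in the bag of a full defect. Hence $|\mathcal N_H|\sim k2^{s-1}$.

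*Junction trees of the core.* Each linked vertex gives $H$ a separator of size $s-1$. Every junction tree of $H$ therefore has a code in which all but $3b$ of the $z$ non-root vertices are linked. For given $k$ and $z$, the number of such codes, over all these cores, is at most
$$\binom ns\binom nz(z+1)^{z-1}(2s)^z\,2^{o(k)s}=e^{o(n)}k^z .$$
Each core extends to $((1+o(1))k2^{s-1})^{m-z}$ graphs. So the sum of $\tau(H)$ over these graphs is at most $e^{o(n)}k^m2^{(s-1)l}\le e^{o(n)}d(s,k)$. Summing over $k$ and $z$ gives at most $e^{o(n)}D_s$, and Markov's inequality finishes the proof. □

Consequently, whenever $w\to\infty$ and $w/n\to\alpha<1/2$, a graph from $\pi$ whp has $(1-\alpha+o(1))n$ fringe nodes, $\kappa(H)=O(n/w)$, and $\Lambda=O(w)$. By Lemma 2 and Markov's inequality, whp
$$X=o(n)\qquad\text{and}\qquad\ln\tau(G)=\sum_v\ln\mu_H(N_v)+o(n). \tag{9}$$

## 5 THE RPT-UNIFORM PRIOR

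The importance weights turn out to be governed by percolation. Given a tree $\mathcal T$ on $k$ vertices, keep each edge independently with probability $1/2$, and put
$$h(\mathcal T)=\frac2{k+1}\,\mathrm E\sum_U\ln|U|,$$
where $U$ runs over the resulting components. Also put
$$h_\infty=\sum_{i\ge1}\frac{e^{-i/2}(i/2)^{i-1}}{i!}\,\ln i\approx0.438 .$$

**Theorem 7.**

*(a) If $w-w^*\to\infty$, then $T(q)=\Theta(n^22^{n-2\bar w})$.*

*(b) If $w/n\to\alpha\in(\alpha_k,\alpha_{k-1})$ and $G$ is drawn from $\pi$, then $n^{-1}\ln(\pi(G)/q(G))$ converges in distribution to $(1-2\alpha)\ln2-(1-\alpha)h(\mathcal T)$, where $\mathcal T$ is a uniform tree on $k$ labelled vertices.*

*(c) If $w\to\infty$ and $w=o(n)$, then $T(q)=(2e^{-h_\infty}+o(1))^n$, where $2e^{-h_\infty}=1.29\ldots$*

*Proof.* In case (a), Theorem 5(b) and (2) give $\pi(G)/q(G)\sim\mathrm E_\pi\tau$ whp. Apply Lemma 1.

In the other cases, condition on a typical core $H$. The terms of the sum in (9) are independent, with second moment at most $\mathrm E\mu_H\le\kappa(H)2^s/|\mathcal N_H|=O(1)$. By Chebyshev's inequality, (2), and Theorem 5(a), whp
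$$n^{-1}\ln\frac{\pi(G)}{q(G)}=(1-2\alpha)\ln2-(1-\alpha)\,\mathrm E\ln\mu_H(N)+o(1),$$
where $N$ is uniform in $\mathcal N_H$. It remains to evaluate this mean.

In case (b), the core is a uniform $(s-1)$-tree with $k$ cliques. By Sect. 3.2, its mean number of junction trees is $(sk/((s-1)k+1))^{k-2}\to1$. We may therefore generate it from a uniform code with only full vertices. The tree $\mathcal T$ of this code is uniform, and whp the dropped nodes are distinct members of $B_0$.

The highest bag containing $N$ is the root with limiting probability $2/(k+1)$, and any other given bag with limiting probability $1/(k+1)$. A bag below it contains $N$ exactly when $N$ avoids the nodes dropped on the way. In the limit, these nodes are avoided independently with probability $1/2$. In percolation, the root is always the highest vertex of its component, and any other vertex is so with probability $1/2$. The mean is thus $h(\mathcal T)+o(1)$.

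In case (c), the same reasoning applies to $N\in\mathcal M_v$ when $v$ has shape $F$. Then $\mu_H(N)$ is asymptotically the size of the root's component in $F$. By Lemma 6, the law of $\mu_H(N)$ tends to that of the size of a Galton–Watson tree with Poisson$(1/2)$ offspring. This size equals $i$ with probability $e^{-i/2}(i/2)^{i-1}/i!$. As the second moments of $\ln\mu_H(N)$ are bounded, its mean tends to $h_\infty$. Apply Lemma 1. □

## 6 ARBITRARY RPT-DECOMPOSABLE PRIORS

We now allow any clique and separator weights. They may depend on $n$, on $w$, and on the labels of the nodes.

**Theorem 8.**

*(a) If $w-w^*\to\infty$, there is an RPT-decomposable prior $p$ whose total variation distance from $\pi$ tends to zero, and $T(p)=O(1)$.*

*(b) If $w\ge2$ and $w-w^*\to-\infty$, there is a $c>0$ such that, for all large $n$, every RPT-decomposable prior $p$ has $T(p)\ge e^{cn}$.*

We prove (a) in Sect. 6.1. If (b) failed, some sequence of priors would have $\ln T(p)=o(n)$ along a subsequence. Along a further subsequence, either $w$ is constant, or $w\to\infty$ and $w/n\to\alpha\le\alpha_1$. Sections 6.2–6.4 exclude both cases.

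### 6.1 ABOVE THE THRESHOLD

Let $\varphi_{\rm s}=1$. Let $\varphi_{\rm c}(C)$ be $1$ if $|C|\le n/3$, be $2^{-n}$ if $n/3<|C|\le w$, and be $0$ otherwise. Put $D=\sum_{s\le w}D_s$, and note that $D\ge2^{0.232n^2}$ for large $n$. We bound the normalizing constant $\sum_G\varphi\tau\kappa$ in three parts.

- Graphs with clique number below $0.36n$ contribute $o(2^{-n}D)$, by (4).
- Graphs with at least two cliques larger than $n/3$ contribute at most $4^{-n}nD\,\mathrm E_\pi\tau=o(2^{-n}D)$, by Theorem 5(b).
- The junction trees of the remaining graphs have codes in which every non-root bag has size at most $n/3$. For $s\ge0.36n$, formula (3) bounds their number by $\binom ns2^s(2^s+m2^{n/3})^{m-1}\sim A_s$.

By (8), the constant is at most $(1+o(1))2^{-n}(n-\bar w)D$.

A graph from $\pi$ is whp tame of type $(s,1)$ with $s\sim\bar w$. By the Chernoff bound, whp all its other cliques have size below $n/3$. It then has $\varphi\tau\kappa\sim2^{-n}(n-\bar w)$. Thus whp $p(G)\ge(1-o(1))\pi(G)$, which with Lemma 1 proves (a). □

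### 6.2 PRODUCT CELLS

For the lower bound we find many independent choices on which $p$ is nonuniform, and multiply their Hellinger affinities, in the manner of Kakutani (1948). For a nonnegative function $f$ on a finite set, let
$$a(f)=\mathrm E\sqrt f\,\big/\sqrt{\mathrm Ef}\le1,$$
where the means are uniform and $a(0)=0$. By the Cauchy–Schwarz inequality, the normalized function $\bar f=f/\mathrm Ef$ satisfies
$$\mathrm E|\bar f-1|\le\sqrt{8(1-a(f))} . \tag{10}$$

A *cell* is a set $Q$ of graphs in the support of $\pi$, indexed by a Cartesian product, together with a function $f=C\prod_if_i$ such that $f\le p$ on $Q$. Here $C\ge0$ is a constant and $f_i\ge0$ depends only on the $i$th coordinate. Put $a(Q)=\prod_ia(f_i)$.

**Lemma 9.** *Fix $c>0$ and consider a collection of disjoint cells. Suppose that whp a graph $G$ from $\pi$ lies in a cell with $a(Q)\le e^{-cn}$ and satisfies $p(G)\le e^{cn/2}f(G)$. Then $T(p)=\Omega(e^{cn})$.*

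*Proof.* For every cell, $\sum_{G\in Q}\sqrt{\pi(G)f(G)}\le a(Q)\sqrt{\pi(Q)p(Q)}$. Also $\sum_Q\sqrt{\pi(Q)p(Q)}\le1$. So the $\pi$-expectation of $\sqrt{p/\pi}$, restricted to the stated event, is at most $e^{-3cn/4}$. By Markov's inequality, whp $p(G)<e^{-cn}\pi(G)$. Apply Lemma 1. □

### 6.3 CONSTANT BOUNDS

A *fork* is a set of five nodes $u,x_1,x_2,y_1,y_2$ with the following properties:

- it induces a tree in which $u$ is adjacent to $x_1$ and $x_2$, and each $y_i$ is adjacent to one of $x_1,x_2$;
- exactly one edge leaves the set, and it starts at $u$;
- it lies in a component with at least ten nodes.

Distinct forks are disjoint. Otherwise each would contain the other's outgoing edge, and their union would be a component with at most nine nodes.

We use the pendant appearances theorem of McDiarmid et al. (2006). Let $\mathcal G$ be an isomorphism-closed class of labelled graphs for which $(|\mathcal G_n|/n!)^{1/n}$ has a finite positive limit. Suppose $\mathcal G$ is closed under attaching a copy of a fixed rooted tree by one edge at its root. Then a uniform member of $\mathcal G_n$ whp has $\Omega(n)$ copies so attached.

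For constant $w\ge2$, the support of $\pi$ has the closure property, and the limit exists by Castellví et al. (2024, Theorem 1.1). Take the tree to be a fork at the end of a five-node path. It follows that a graph from $\pi$ whp has $\Omega(n)$ forks.

Form a cell by letting $y_1$ and $y_2$ choose their neighbors freely in every fork. This preserves the set of forks, so the cells are disjoint. On a cell, $\kappa$ is constant and $\varphi$ has one factor $\varphi_{\rm c}(\{x,y\})/\varphi_{\rm s}(\{x\})$ for each chosen edge $xy$. By (1), $\tau$ gains a factor 3 for each fork in which $y_1$ and $y_2$ choose the same neighbor.

Hence on the cell $p$ is itself a product over the forks, with factors satisfying
$$f_i(x_1,x_1)\,f_i(x_2,x_2)=9\,f_i(x_1,x_2)\,f_i(x_2,x_1).$$
Unless $f_i$ vanishes identically, one of the four values of $\bar f_i$ therefore differs from 1 by at least $1/2$. By (10), $a(f_i)\le1-1/512$. Lemma 9 gives $T(p)=e^{\Omega(n)}$.

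### 6.4 GROWING BOUNDS

Let $w\to\infty$, $w/n\to\alpha$, and $w-w^*\to-\infty$. Write $s=w$. We take as a cell all graphs with a given core $H$ of clique number $s$. On this cell $\kappa$ is constant, and
$$p(G)=C_H\,e^X\prod_vg_v(N_v)\,\mu_H(N_v),\qquad g_v(N)=\frac{\varphi_{\rm c}(N\cup\{v\})}{\varphi_{\rm s}(N)} .$$
Let $a(H)=\prod_va(g_v\mu_H)$, the functions being restricted to $\mathcal N_H$. By Lemmas 2 and 9 and by (9), it suffices to show that whp $a(H)\le e^{-cn}$ for some constant $c>0$.

The weights can cancel $\mu_H$ for any single core. However, $g_v$ does not depend on $H$, and we show that it cannot serve many cores at once.

Fix $\beta\in(0,1)$. Consider cores $H,H'$ on the same set of at most $n/2$ nodes, with $|\mathcal N_H|=|\mathcal N_{H'}|$. They have the same probability under $\pi$. We say they *conflict* if $\mathcal N_H\cap\mathcal N_{H'}$ contains families $\mathcal A$ and $\mathcal A'$, each of size at least $\beta|\mathcal N_H|$, such that
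$$\mu_{H'}\ge(1+\beta)\mu_H\ \text{ on }\mathcal A,\qquad\mu_{H'}\le\mu_H\ \text{ on }\mathcal A' .$$

**Lemma 10.** *There is a $c=c(\beta)>0$ such that $\min\{a(H),a(H')\}\le e^{-cn}$ whenever $H$ and $H'$ conflict.*

*Proof.* Fix a fringe node $v$, and suppose that both $a(g_v\mu_H)$ and $a(g_v\mu_{H'})$ exceed $1-\eta$. If $\eta=\eta(\beta)$ is small enough, then by (10) each normalized function is within $\beta/10$ of 1 outside a fraction $\beta/3$ of its domain. So both are within $\beta/10$ of 1 at some member of $\mathcal A$ and at some member of $\mathcal A'$. Their quotient is proportional to $\mu_{H'}/\mu_H$. This gives
$$1+\beta\le\Bigl(\frac{1+\beta/10}{1-\beta/10}\Bigr)^2,$$
which is false. Hence $a(H)a(H')\le(1-\eta)^{n/2}$. □

Call $H$ *flat* if $a(H)>e^{-cn}$. Two flat cores never conflict. We finish by showing that, for a suitable $\beta$, the core is whp not flat.

*The case $\alpha>0$.* By Sect. 4.1 and (7), the core is whp an $(s-1)$-tree with $2\le k\le K$ cliques. This is where the threshold $w^*$ enters. Such a core has a clique $B$ and a node $u\notin B$ whose neighborhood is $B\setminus\{x\}$ for some $x\in B$. Letting $x$ range over $B$ gives a *group* of $s$ equally likely cores.

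Consider the members $H$ and $H'$ given by distinct nodes $x$ and $x'$. Let $\mathcal A$ consist of the subsets of $B$ in $\mathcal N_H$ that contain $x$ but not $x'$, and define $\mathcal A'$ with the roles reversed. Then $\mu_{H'}=\mu_H+1$ on $\mathcal A$ and $\mu_{H'}=\mu_H-1$ on $\mathcal A'$. Both families have $2^{s-2}-1$ members, and $\mu_H\le K$. So $H$ and $H'$ conflict with $\beta=1/(3K+3)$.

Thus each group has at most one flat member. Each core lies in at most $K^2$ groups, since a group is specified by $B$ and the clique containing $u$. The probability of a flat core is therefore at most $K^2/s+o(1)$.

*The case $\alpha=0$.* Let $r=\lfloor k_0/10\rfloor$. Apply Lemma 6 with $F$ a single edge, for which $P_F=e^{-2}>1/10$. Whp the core has at most $s+2k_0$ nodes, satisfies $|\mathcal N_H|\le k_02^s$, and contains $r$ disjoint pairs $\{y_i,u_i\}$ such that

- no edge joins two different pairs; and
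- the only cliques meeting the $i$th pair are an $s$-clique $B_i\ni y_i$ and the clique $(B_i\setminus\{x_i\})\cup\{u_i\}$, for some $x_i\in B_i\setminus\{y_i\}$.

Letting every $x_i$ range over $B_i\setminus\{y_i\}$ gives a group of $(s-1)^r$ graphs. The changes preserve decomposability and $|\mathcal N_H|$, and create no fringe nodes. So the members are equally likely cores.

Suppose two members have $x_i\ne x_i'$ for at least $r/2$ indices. For these $i$, collect into $\mathcal A$ the subsets of $B_i$ in $\mathcal N_H$ that contain $y_i$ and $x_i$ but not $x_i'$. Define $\mathcal A'$ symmetrically. Then $(\mu_H,\mu_{H'})$ equals $(1,2)$ on $\mathcal A$ and $(2,1)$ on $\mathcal A'$. Both families have at least $(2^{s-3}-1)r/2$ members, so the two cores conflict with $\beta=1/200$.

Any two flat members thus agree in more than $r/2$ indices, and the flat members form at most a fraction $2^r(s-1)^{-r/2}$ of the group.

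A group containing a given core is specified by the sets $\{y_i\}$ and $\{u_i\}$. These nodes lie in at most two cliques, so they lie outside the intersection of any three fixed $s$-cliques. That leaves at most $6k_0$ candidates, and hence at most $3^{6k_0}$ groups per core. The probability of a flat core is at most
$$3^{6k_0}\,2^r(s-1)^{-r/2}+o(1)=o(1).$$
This completes the proof of Theorem 8. □

## 7 CONCLUDING REMARKS

We have shown that clique and separator weights can cancel the junction tree bias when the clique size bound is above $w^*$, and that below it the bias costs exponentially many samples under any weights. The latter range includes every constant bound $w\ge2$. So a small bound on the clique size, which speeds up the dynamic programming, also rules out a subexponential sample size guarantee that holds for all data and all features.

The results concern a constant likelihood and are asymptotic. They do not conflict with the good accuracy that Kangas et al. (2015) report for edge probabilities on small benchmarks. They also concern the estimator only: the uniform prior itself can be sampled in polynomial time by other means (Hébert-Johnson et al. 2023).

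We have not treated the window $w=w^*+O(1)$, nor found the best exponent in Theorem 8(b). Two further questions seem natural. How much data is needed before the sample size becomes polynomial? And how many RPT-decomposable priors must be mixed to approximate the uniform prior below the threshold?

## References

D. Aldous. Asymptotic fringe distributions for general families of random trees. *The Annals of Applied Probability*, 1(2):228–266, 1991.

L. W. Beineke and R. E. Pippert. The number of labeled $k$-dimensional trees. *Journal of Combinatorial Theory*, 6:200–205, 1969.

E. A. Bender, L. B. Richmond, and N. C. Wormald. Almost all chordal graphs split. *Journal of the Australian Mathematical Society, Series A*, 38:214–221, 1985.

J. Castellví, M. Drmota, M. Noy, and C. Requilé. Chordal graphs with bounded tree-width. *Advances in Applied Mathematics*, 157:102700, 2024.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *The Annals of Applied Probability*, 28(2):1099–1135, 2018.

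P. J. Green and A. Thomas. Sampling decomposable graphs using a Markov chain on junction trees. *Biometrika*, 100(1):91–110, 2013.

Ú. Hébert-Johnson, D. Lokshtanov, and E. Vigoda. Counting and sampling labeled chordal graphs in polynomial time. arXiv:2308.09703, 2023.

S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 49:214–224, 1948.

K. Kangas, T. Niinimäki, and M. Koivisto. Averaging of decomposable graphs by dynamic programming and sampling. In *Proceedings of the 31st Conference on Uncertainty in Artificial Intelligence (UAI)*, 2015.

S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

C. McDiarmid, A. Steger, and D. J. A. Welsh. Random graphs from planar and other addable classes. In *Topics in Discrete Mathematics*, pages 231–246. Springer, 2006.

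J. W. Moon. *Counting Labelled Trees*. Canadian Mathematical Congress, 1970.

J. Olsson, T. Pavlenko, and F. L. Rios. Sequential sampling of junction trees for decomposable graphs. arXiv:1806.00584, 2018.

A. Thomas and P. J. Green. Enumerating the junction trees of a decomposable graph. *Journal of Computational and Graphical Statistics*, 18:930–940, 2009.
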